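# Problem-Dependent Regret in Episodic Markov Decision Processes by Weighted Relative Entropy Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning in loop-free episodic Markov decision processes (MDPs) with known transitions, adversarial losses and bandit feedback. With $L$ layers and $N$ state-action pairs, the O-REPS algorithm of Zimin and Neu has regret $O(\sqrt{LNT\log(N/L)})$ after $T$ episodes. Square-root regularization improves this to $O(\Phi\sqrt T)$, where $\Phi\le\sqrt{LN}$ depends on the transitions. We introduce a quantity $\Upsilon\le\Phi$, computable by convex programming, and a weighted version of O-REPS with regret $O(\Upsilon\sqrt T\log^{1/4}N+N\sqrt{\log N})$. We also prove a lower bound for each individual MDP, valid for large $T$ against adaptive environments. Up to logarithmic factors, our guarantee can beat both earlier bounds by a factor of $\sqrt L$, is optimal in every deterministic MDP, and is within $L^{1/4}$ of optimal in every MDP. Unless P = NP, any efficiently computable guarantee must lose a power of $L$ in some MDPs.

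## 1 Introduction

This paper asks how the difficulty of online learning in an episodic MDP depends on the MDP. A learner repeatedly traverses a layered state space whose transition probabilities it knows. The losses change arbitrarily between episodes, and the learner sees only those along its own trajectory. Its regret compares its total loss to that of the best fixed policy.

Online MDPs were introduced by Even-Dar et al. [6], and the loop-free episodic version by Neu et al. [14]. Our starting point is the work of Zimin and Neu [18], whose O-REPS algorithm has regret at most $2\sqrt{L|\mathcal X||\mathcal A|T\log(|\mathcal X||\mathcal A|/L)}$. They note that this is nearly optimal for the hardest MDPs, and leave open the question of a problem-dependent lower bound. The logarithm can be removed with the square-root regularizer of Audibert and Bubeck [1]. Indeed, the semi-bandit analysis of Audibert et al. [2], applied to occupancy measures, gives regret $2\Phi\sqrt{2T}$, where $\Phi$ is the largest sum of square roots of an occupancy measure. Related sums appear in the bounds of Jin and Luo [10]. Other work adapts to easy losses [10, 12] or treats unknown transitions [8], where the worst-case rate is now known up to logarithms [11, 17]. For one-step problems, Eldowa et al. [5] give bounds that shrink when the available policies generate similar outcomes.

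The quantity $\Phi$ charges the learner for all the probability of visiting a state-action pair, even when it has little influence on that probability. We charge only for the part that can be controlled separately from the other pairs in the same layer. This defines $\Upsilon$, and convex duality turns the definition into weights for the relative entropy in O-REPS. The analysis uses potential-based shaping [15], known in online MDPs as loss shifting [9]. Our lower bound shows that the difficulties of the individual layers add up, to within logarithmic factors, however the learner coordinates its exploration within an episode. Section 5 discusses the results and their limitations.

We first fix some conventions. The letters $c$ and $C$ denote positive universal constants whose values may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $e_j$ for the standard basis vectors and $\preceq$ for the positive semidefinite order. By the *minimax theorem* we mean that inf and sup can be exchanged for a continuous convex-concave function on a product of convex sets, one of which is compact [16].

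## 2 Problem definition

The MDP $M=\{\mathcal X,\mathcal A,P\}$ has layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$, and every transition leads to the next layer. We assume that $|\mathcal A|\ge2$ and that unreachable states have been deleted. Let $\mathcal J_k=\mathcal X_k\times\mathcal A$ be the *pairs* of layer $k<L$, and put

$$\mathcal J=\bigcup_{k<L}\mathcal J_k,\qquad N=|\mathcal J|,\qquad\lambda=1+\log N.$$

> **For** $t=1,\dots,T$:
> 1. The environment chooses $\ell_t:\mathcal J\to[0,1]$. It may randomize and use the earlier episodes.
> 2. Starting at $x_0$, the learner generates pairs $\mathbf j_0(t),\dots,\mathbf j_{L-1}(t)$. Each action may depend on all its earlier observations. After each action it observes the loss of the pair and a next state drawn from $P$.

Figure 1: The learning protocol.

The *occupancy measure* of a policy lists its probabilities of visiting each pair. These measures form the polytope $\Delta(M)$ of all $q\ge0$ with $\sum_aq(x_0,a)=1$ and

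$$\sum_aq(x,a)=\sum_jP(x|j)q(j)\qquad(x\ne x_0,x_L).\tag{1}$$

Each $q\in\Delta(M)$ is generated by the policy $\pi^q(a|x)\propto q(x,a)$. History-dependent strategies also have their occupancy measures in $\Delta(M)$. The regret is

$$\widehat{\mathfrak R}_T=\max_{u\in\Delta(M)}\mathbb E\Big[\sum_{t=1}^T\Big(\sum_{k<L}\ell_t(\mathbf j_k(t))-\langle u,\ell_t\rangle\Big)\Big].$$

For an oblivious environment, which fixes its losses in advance, this is the definition in [18]. We measure the difficulty of $M$ by

$$\mathfrak R^*(M)=\liminf_{T\to\infty}\ \frac1{\sqrt T}\ \inf_{\text{learner}}\ \sup_{\text{environment}}\widehat{\mathfrak R}_T .$$

Let $\mathcal V$ be the space of signed solutions of (1) that sum to zero at $x_0$. It contains all differences of occupancy measures. Let $\bar q$ be the average of $N$ occupancy measures, one maximizing each coordinate. Then $\bar q>0$, and $u\le N\bar q$ for every $u\in\Delta(M)$. Finally, define

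$$\Phi=\max_{q\in\Delta(M)}\sum_j\sqrt{q(j)}.$$

The uniform policy and the Cauchy–Schwarz inequality give $\sqrt2L\le\Phi\le\sqrt{LN}$.

## 3 The algorithm: W-REPS

Call a family of directions $(v_j)_{j\in\mathcal J}$ in $\mathcal V$ *admissible at* $q\in\Delta(M)$ if $v_j(j)\ge0$ for all $j$ and

$$\Big(\sum_{j\in\mathcal J_k}v_j(i)^2\Big)^{1/2}\le q(i)\qquad\text{for all }k<L,\ i\in\mathcal J.\tag{2}$$

The direction $v_j$ describes a policy change that raises the probability of $j$. Condition (2) says that applying the directions of one layer with independent random signs moves each coordinate $i$ by at most $q(i)$ in standard deviation. Our complexity measure is

$$\Upsilon=\max\Big\{\sum_j\sqrt{v_j(j)}\ :\ q\in\Delta(M),\ v\text{ admissible at }q\Big\}.$$

This is a second-order cone program of polynomial size. Since $v_j(j)\le q(j)$, we have $\Upsilon\le\Phi$.

Two admissible families at a positive $q$ will be useful. Both rely on the following fact.

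$(\ast)$ *Two nonnegative vectors with the same sum $z$ are at distance at most $\sqrt2z$.*

First, for $j=(x,a)$, let $q^j$ be the occupancy measure of $\pi^q$ modified to play $a$ in $x$. Set $v_j=\pi^q(a|x)(q^j-q)/\sqrt2$. This vanishes before the layer of $j$. From that layer on, with probabilities taken under $\pi^q$,

$$\sqrt2\,v_j(i)=\mathbb P[j,i\text{ visited}]-\pi^q(a|x)\,\mathbb P[x,i\text{ visited}].$$

Each of the two terms sums to $q(i)$ as $j$ ranges over its layer. The family is therefore admissible, and

$$v_j(j)=q(j)\big(1-\pi^q(a|x)\big)/\sqrt2 .\tag{3}$$

Second, suppose that the transitions are deterministic. Then every distribution over paths has its marginals in $\Delta(M)$, including the law of $\pi^q$ conditioned on visiting $j$. Hence $v_j(i)=(\mathbb P[j,i\text{ visited}]-q(j)q(i))/\sqrt2$ defines an element of $\mathcal V$. This family is admissible for the same reason, and

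$$v_j(j)=q(j)\big(1-q(j)\big)/\sqrt2 .\tag{4}$$

We now define Weighted REPS (W-REPS). Its parameters are weights $\alpha_j\ge0$, thresholds $p_j>0$ and a number $\beta>0$. Let

$$\mathrm{kl}(z,z')=z\log\frac z{z'}-z+z',\qquad\psi_p(z)=\frac{(\sqrt p-\sqrt z)_+^2}{\sqrt p},$$

$$R(q)=\sum_j\Big(\alpha_j\,\mathrm{kl}\big(q(j),\bar q(j)\big)+\beta\,\psi_{p_j}\big(q(j)\big)\Big).$$

The function $R$ is convex, and differentiable at positive $q$. Let $D$ be its Bregman divergence. W-REPS starts at a minimizer $\mathbf q_1$ of $R$ on $\Delta(M)$. In episode $t$ it follows $\pi^{\mathbf q_t}$ and then sets

$$\hat\ell_t(j)=\frac{\ell_t(j)}{\mathbf q_t(j)}\,\mathbb I\{j\text{ visited}\},\qquad\mathbf q_{t+1}\in\arg\min_{q\in\Delta(M)}\big\{\langle q,\hat\ell_t\rangle+D(q\|\mathbf q_t)\big\}.$$

Each update is a convex program. All iterates are positive, because $\psi_p$ has slope $-\infty$ at zero.

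The parameters come from the dual of the program defining $\Upsilon$. Call $w_j\in\mathbb R^{\mathcal J}$ a *proxy* for $j$ if $\langle w_j,v\rangle=v(j)$ for all $v\in\mathcal V$. Replacing a unit loss at $j$ by $w_j$ changes no comparison between policies.

**Proposition 1.** *There are proxies $w_j$ and numbers $y_j>0$ such that $\sigma(i)=\sum_{k<L}\big(\sum_{j\in\mathcal J_k}y_j^2w_j(i)^2\big)^{1/2}$ satisfies*

$$\max_{q\in\Delta(M)}\langle q,\sigma\rangle\le\tfrac54\Upsilon\qquad\text{and}\qquad\sum_j1/y_j\le\tfrac54\Upsilon .$$

They can be found once, before learning starts, by approximately minimizing the sum of the two left-hand sides and rescaling. This problem is convex in the variables $y_j$ and $y_jw_j$. We then use

$$\alpha_j=\lambda^{-3/4}\sqrt T\,\sigma(j),\qquad p_j=\max\{\sqrt\lambda/y_j^2,\ \lambda/T\},\qquad\beta=\sqrt T.\tag{5}$$

*Proof of Proposition 1.* Let $\Lambda(y)$ be the maximum of $\sum_jy_jv_j(j)$ over the compact convex set of admissible $(q,v)$. By the minimax theorem,

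$$\inf_{y>0}\Big(\Lambda(y)+\sum_j1/y_j\Big)=\max_{q,v}\sum_j2\sqrt{v_j(j)}=2\Upsilon .$$

The constraints $v_j(j)\ge0$ do not affect $\Lambda(y)$, since each $v_j$ can be negated. The infimum of $\langle w_j,v_j\rangle$ over proxies is $v_j(j)$ if $v_j\in\mathcal V$, and $-\infty$ otherwise. A second use of the minimax theorem gives

$$\Lambda(y)=\inf_w\ \max_{q\in\Delta(M)}\ \max_{v\text{ satisfying (2)}}\ \sum_jy_j\langle w_j,v_j\rangle=\inf_w\max_{q\in\Delta(M)}\langle q,\sigma\rangle .$$

Since $\Upsilon>0$ by (3), some $(y,w)$ makes the sum of the two quantities at most $\frac52\Upsilon$. Multiplying $y$ by a scalar preserves their product. Choose the scalar that makes them equal. □

## 4 Analysis

We begin with the regret bound, which holds against both oblivious and adaptive environments. We then turn to the lower bound.

**Theorem 1.** *For every $M$ and $T$, W-REPS with the parameters (5) satisfies*

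$$\widehat{\mathfrak R}_T\le5\lambda^{1/4}\,\Upsilon\sqrt T+2N\sqrt\lambda .$$

*With $\alpha\equiv0$, $p\equiv1$ and $\beta=\sqrt{T/2}$, it satisfies $\widehat{\mathfrak R}_T\le2\Phi\sqrt{2T}$.*

The second statement recovers the bound obtainable from [2]. The learner can select the better tuning in advance. Both statements follow from the next lemma.

**Lemma 1.** *For each positive $q\in\Delta(M)$, choose a set $\mathcal H\supseteq\{j:q(j)>p_j\}$ and proxies $(w_j)_{j\in\mathcal H}$. Let $\hat\ell$ be the estimate from an episode played with $\pi^q$, and let $\tilde\ell=\sum_{j\in\mathcal H}\hat\ell(j)w_j$. Suppose that for all such $q$ and all losses, we always have $|\tilde\ell(i)|\le\alpha_i$, and*

$$\sum_{i:\alpha_i>0}\frac{q(i)\,\mathbb E[\tilde\ell(i)^2]}{\alpha_i}+\frac1\beta\sum_{j\notin\mathcal H}\sqrt{q(j)}\le S .$$

*Then $\widehat{\mathfrak R}_T\le\lambda\max_q\langle q,\alpha\rangle+\beta\min\{\sum_j\sqrt{p_j},\,2\Phi\}+TS$.*

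*Proof.* Fix $u\in\Delta(M)$, and write $q=\mathbf q_t$ and $q'=\mathbf q_{t+1}$. The optimality condition for $q'$ and the three-point identity give

$$\langle q-u,\hat\ell_t\rangle\le D(u\|q)-D(u\|q')+\big[\langle q-q',\hat\ell_t\rangle-D(q'\|q)\big].$$

Since $q-q'\in\mathcal V$,

$$\langle q-q',\hat\ell_t\rangle=\langle q-q',\tilde\ell\rangle+\sum_{j\notin\mathcal H}\big(q(j)-q'(j)\big)\hat\ell_t(j).$$

We pair the first term with the entropy part of $D$. For $z=\tilde\ell(i)/\alpha_i\in[-1,1]$, maximizing over $q'(i)$ yields

$$\big(q(i)-q'(i)\big)\tilde\ell(i)-\alpha_i\,\mathrm{kl}\big(q'(i),q(i)\big)\le\alpha_iq(i)(e^{-z}-1+z)\le q(i)\tilde\ell(i)^2/\alpha_i .$$

We pair the second term with the $\psi$ part. For $j\notin\mathcal H$, the contribution can be positive only when $q'(j)\le q(j)\le p_j$. On $(0,q(j))$ we have $\psi_{p_j}''\ge q(j)^{-3/2}/2$. The contribution is thus at most $q(j)^{3/2}\hat\ell_t(j)^2/\beta$, whose conditional expectation is at most $\sqrt{q(j)}/\beta$.

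So the bracket has expectation at most $S$. As $\hat\ell_t$ is conditionally unbiased, the regret against $u$ is at most $D(u\|\mathbf q_1)+TS\le R(u)-R(\mathbf q_1)+TS$. It remains to use

$$0\le\mathrm{kl}(z,z')\le z\log N+z'\quad(z\le Nz'),\qquad(\sqrt p-2\sqrt z)_+\le\psi_p(z)\le\sqrt p .\qquad\square$$

*Proof of Theorem 1.* Take $\mathcal H=\{j:q(j)>p_j\}$ and the proxies of Proposition 1. Only one pair is visited in each layer, so the contribution of layer $k$ to $\tilde\ell(i)$ has second moment at most $\sum_{j\in\mathcal J_k}w_j(i)^2/p_j$. Minkowski's inequality gives $\mathbb E[\tilde\ell(i)^2]\le\lambda^{-1/2}\sigma(i)^2$. Also, $1/p_j\le\lambda^{-3/4}\sqrt T\,y_j$, so

$$|\tilde\ell(i)|\le\sum_k\max_{j\in\mathcal J_k}|w_j(i)|/p_j\le\alpha_i .$$

Lemma 1 now bounds the regret by

$$2\lambda^{1/4}\sqrt T\max_q\langle q,\sigma\rangle+2\sqrt T\sum_j\sqrt{p_j}\ \le\ 5\lambda^{1/4}\Upsilon\sqrt T+2N\sqrt\lambda .$$

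For the second statement, take $\mathcal H=\emptyset$ and $S=\Phi/\beta$. □

**Theorem 2.** *Let $q\in\Delta(M)$ satisfy $q\ge\bar q/N$, and let $v$ be admissible at $q$. Then*

$$\mathfrak R^*(M)\ge\frac c{\lambda^4}\sum_j\frac{v_j(j)}{\sqrt{q(j)}} .$$

**Corollary 1.** *In every MDP,*

$$\mathfrak R^*(M)\ \ge\ \frac c{\lambda^4}\max\Big\{\frac{\Upsilon^2}\Phi,\frac\Phi{\sqrt L}\Big\}\ \ge\ \frac c{\lambda^4}\cdot\frac\Upsilon{L^{1/4}} .$$

*If the transitions are deterministic, then $\Upsilon\ge\Phi/5$, and hence $\mathfrak R^*(M)\ge c\Upsilon/\lambda^4$.*

*Proof.* Let $(q',v)$ attain $\Upsilon$. Then $v/2$ is admissible at $q=(q'+\bar q)/2$. By Cauchy–Schwarz, $\Upsilon^2\le\Phi\sum_jv_j(j)/\sqrt{q(j)}$, which gives the first term in the maximum.

For the second term, let $q^\circ$ attain $\Phi$. Let $q'$ be generated by following $\pi^{q^\circ}$ but playing uniformly with probability $1/(2L)$ at each step. Then $q=(q'+\bar q)/2$ satisfies

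$$q(x,a)\ge\max\Big\{\frac{q^\circ(x,a)}4,\ \frac{\sum_bq^\circ(x,b)}{8L|\mathcal A|}\Big\}.$$

Let $a^*$ maximize $q(x,\cdot)$. The sum $\sum_{a\ne a^*}\sqrt{q(x,a)}$ is at least $\frac12\sum_{a\ne a^*}\sqrt{q^\circ(x,a)}$, and also at least $\sqrt{q^\circ(x,a^*)/(16L)}$. It is therefore at least $\sum_a\sqrt{q^\circ(x,a)}/(8\sqrt L)$. Since $\pi^q(a|x)\le1/2$ for $a\ne a^*$, Theorem 2 with the family (3) gives the second term. The geometric mean of the two terms is $\Upsilon/L^{1/4}$.

In the deterministic case, note that $q^\circ>0$ because the square root has infinite slope at zero. The family (4) at $q^\circ$ and the inequality $\sqrt{z(1-z)}\ge\sqrt z-z$ give $\Upsilon\ge2^{-1/4}(\Phi-L)\ge\Phi/5$. □

The proof of Theorem 2 needs some notation, all relative to the fixed $q$.

- A *plan* is the trajectory law of a randomized, history-dependent strategy with occupancy measure $q$. Plans form a compact convex set. We can *splice* two plans at layer $k$ by drawing $\mathbf j_0,\dots,\mathbf j_k$ from the first and the remainder from the second, conditioned on $\mathbf j_k$. This preserves the marginals and the transition law, so the result is a plan.
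- A *field* is a map $r:\mathcal J\to\mathbb R^N$ such that each coordinate of $j\mapsto q(j)r(j)$ lies in $\mathcal V$.
- A *test* on layer $k$ is a map $\theta:\mathcal J_k\to\mathbb R^N$ with $\sum_{j\in\mathcal J_k}q(j)\theta(j)\theta(j)^\top\preceq I$. By Jensen's inequality, its conditional expectation under a plan, given the pair in another layer, is again a test.

Define

$$\|r\|_k=\max_{\text{tests }\theta}\sum_{j\in\mathcal J_k}q(j)\langle r(j),\theta(j)\rangle,\qquad\omega_k=\max_{\text{fields with }|r|\le1}\|r\|_k,$$

and put $\Omega=\sum_k\omega_k$ and $K=\lceil\log_2(L+1)\rceil$. The next lemma, proved in the supplementary material, finds policy changes that can be made simultaneously and whose effects persist under every plan.

**Lemma 2.** *There are $s=2^h-1$ with $0\le h<K$, and disjoint windows of layers $\{m,\dots,m+s\}$, $m\in\mathcal B$, with the following properties. Each window has a field $r^m$, a test $\vartheta^m$ on layer $m+s$, and a number $\delta_m>0$ such that:*

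1. *$(s+1)\sum_m\delta_m\ge\Omega/(3K)$.*
2. *For every layer $k$ of window $m$, we have $\|r^m\|_k\le2\omega_k$, and $\mathbb E_\nu\langle r^m(\mathbf j_k),\vartheta^m(\mathbf j_{m+s})\rangle\ge\delta_m$ for every plan $\nu$.*
3. *$\sum_m|r^m(j)|^2\le C\lambda^2$ for every $j\in\mathcal J$.*

We hide these changes behind noise that is correlated along the episode. Correlated noise appears in earlier combinatorial lower bounds, such as [3]. Our process is the multi-scale random walk of Dekel et al. [4], run across layers instead of rounds.

*Proof of Theorem 2.* The field $r(i)=\sum_{j\in\mathcal J_k}v_j(i)e_j/q(i)$ and the test $\theta(j)=e_j/\sqrt{q(j)}$, taken for each $k$, show that $\Omega\ge\sum_jv_j(j)/\sqrt{q(j)}$. So it suffices to prove $\mathfrak R^*(M)\ge c\Omega/\lambda^4$. The same inequality for the family (3), together with $q(x_0,a)\ge N^{-2}$, also gives $\Omega\ge1/(3N)$.

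Fix a learner and set $\varepsilon=(48K^2T)^{-1/2}$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$. They may depend on $M$ and $q$, but are uniform over learners, episodes and histories. Let $\mathbb E_t$ denote expectation given the learner's observations before episode $t$.

**The comparator.** Draw independent standard Gaussian vectors $\xi_m\in\mathbb R^N$, hidden from the learner. With $\gamma=c\lambda^{-3/2}$, let

$$d(j)=\gamma\,q(j)\sum_m\langle r^m(j),\xi_m\rangle .$$

Let $E$ be the event that $|d(j)|\le q(j)$ for all $j$, and put $u=q+d\,\mathbb I\{E\}$. Then $u\in\Delta(M)$ and $u\le2q$. By property 3, each $d(j)/q(j)$ is Gaussian with standard deviation at most $C\gamma\lambda$. Choosing the constant in $\gamma$ small makes $\mathbb P[E^c]$ smaller than any prescribed power of $e^{-\lambda}$. We choose it so that

$$\Big(\mathbb E\Big[\mathbb I\{E^c\}\sum_j\frac{d(j)^2}{q(j)}\Big]\Big)^{1/2}\le C\gamma\lambda\sqrt L\ \mathbb P[E^c]^{1/4}\le\frac{\gamma\Omega}{12K\sqrt L}.\tag{6}$$

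**The noise.** In window $m$, give layer $m+s-n$ the index $n\in\{0,\dots,s\}$. The *successors* of $n\ge1$ are the numbers $n-2^i$ for which $2^i$ divides $n$. Let $\rho(n)$ be the smallest successor. Independently in each window and episode, let $W_0$ and the increments $W_n-W_{\rho(n)}$ be independent standard Gaussians. Then $\operatorname{Var}W_n\le h+1\le K$.

Let $F$ be the standard normal distribution function, and let $b_n=(K+1-\operatorname{Var}W_n)^{1/2}$. Given a signal $g:\mathcal J\to\mathbb R$, define

$$\ell^g(j)=\tfrac12F\big((W_n+g(j))/b_n\big)$$

for pairs with index $n$, and $\ell^g(j)=0$ outside the windows. Inside a window, the mean over the noise is

$$\tfrac12F\Big(\frac{g(j)}{\sqrt{K+1}}\Big)=\tfrac14+\kappa\,g(j)+O\big(g(j)^2\big),\qquad\kappa=\frac1{\sqrt{8\pi(K+1)}} .\tag{7}$$

**The environment.** Let $\mu_t$ be the trajectory law that the learner would generate in episode $t$, given its past, if it faced $\ell^0$.

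Suppose that some pair $j$ has probability greater than $3q(j)$ under $\mu_t$. The environment then plays $\ell^0+\frac12e_j$. The learner sees no difference before visiting $j$, and $\ell^0$ is constant on each layer. Since $u\le2q$, the conditional regret of this episode is at least $q(j)/2$. The episode reveals nothing about $\xi$.

Otherwise, call the episode *regular*. If $q'$ is the occupancy measure of $\mu_t$, then $(3q-q')/2\in\Delta(M)$. Mixing its trajectory law with $\mu_t$ in the ratio $2:1$ gives a plan $\mu$ with $\mu_t\le3\mu$.

In window $m$, put $\theta=\vartheta^m$ on the layer with index $0$. Write $\Theta_n$ for the value of $\theta$ at the visited pair with index $n$. Define $\theta$ on the other layers recursively by

$$\Theta_n=\text{the average, over successors }n'\text{ of }n,\text{ of }\ \mathbb E_\mu[\Theta_{n'}\mid\mathbf j_{m+s-n}].$$

By induction, splicing and averaging, each layer $k$ of the window has a plan $\nu_k$ with $\theta(\mathbf j_k)=\mathbb E_{\nu_k}[\vartheta^m(\mathbf j_{m+s})\mid\mathbf j_k]$. Thus $\theta$ is uniformly bounded and is a test on each layer. Property 2 gives

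$$\sum_{j\in\mathcal J_k}q(j)\langle r^m(j),\theta(j)\rangle\ge\delta_m .\tag{8}$$

The environment plays $\ell^g$, where $g(j)=-\varepsilon\langle\theta(j),\xi_m-\mathbb E_t\xi_m\rangle$ in window $m$, and $g=0$ elsewhere.

**The posterior.** In a regular episode, the observed losses are equivalent to the values $W_n+g$ along the trajectory. Taking differences between $n$ and $\rho(n)$ turns them into linear measurements of $\xi_m$ with independent unit noise. The action and transition factors in the likelihood do not involve $\xi$. Hence the $\xi_m$ remain independent Gaussians under the posterior, with covariances

$$\Sigma_t^m=\Big(I+\varepsilon^2\sum_{t'<t}Z^m_{t'}\Big)^{-1}.$$

Here $Z_t^m=0$ if the episode is not regular, and otherwise

$$Z_t^m=\Theta_0\Theta_0^\top+\sum_{n\ge1}(\Theta_n-\Theta_{\rho(n)})(\Theta_n-\Theta_{\rho(n)})^\top .$$

Let $G_n=\mathbb E_\mu[\Theta_n\Theta_n^\top]$, and let $o_n$ be the number of successors of $n$. The definition of $\Theta_n$ implies

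$$\sum_{n'}\mathbb E_\mu\big[(\Theta_{n'}-\Theta_n)(\Theta_{n'}-\Theta_n)^\top\big]=\sum_{n'}G_{n'}-o_nG_n,$$

where both sums run over the successors of $n$. Each $n\ge1$ is a successor of at most $o_n$ indices, and $0$ is a successor of $h$ indices. Summing over $n\ge1$ therefore gives $\mathbb E_\mu Z_t^m\preceq(h+1)G_0\preceq KI$.

Given the past, consider the learner's expected loss and the probability of each trajectory as functions of $g$. Each is a finite sum of integrals of bounded functions against shifted nondegenerate Gaussian densities. They therefore have uniformly bounded first and second derivatives. Since $\mathbb E_tg=0$ and $\mathbb E_t|g|^2=O(\varepsilon^2)$, two facts follow for regular episodes:

- The learner's expected loss is within $O(\varepsilon^2)$ of its value at $g=0$, where all policies have the same loss.
- Its trajectory law is $\mu_t+O(\varepsilon)$, so $\mathbb E_tZ_t^m\preceq(3K+O(\varepsilon))I$.

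The matrices $Z_t^m$ are uniformly bounded. By Chebyshev's inequality for martingales, $\sum_{t\le T}Z_t^m\preceq4KT\,I$ for all $m$ with probability $1-o(1)$. On this event,

$$0\preceq I-\Sigma_t^m\preceq I/(12K)\qquad\text{for all }t\text{ and }m.\tag{9}$$

**The regret.** Consider a regular episode in which the inequalities (9) hold. The map $12K(I-\Sigma_t^m)\theta$ is a test on each layer of window $m$. Posterior independence, (8) and Lemma 2 give

$$-\mathbb E_t\langle d,g\rangle=\gamma\varepsilon\sum_m\sum_{k=m}^{m+s}\sum_{j\in\mathcal J_k}q(j)\langle r^m(j),\Sigma_t^m\theta(j)\rangle\ge\gamma\varepsilon\Big(\frac\Omega{3K}-\frac{2\Omega}{12K}\Big)=\frac{\gamma\varepsilon\Omega}{6K}.$$

When (9) fails, the left side is still $O(\varepsilon)$. Also, $\mathbb E_t\sum_jq(j)g(j)^2\le\varepsilon^2L$. By (6) and Cauchy–Schwarz, replacing $d$ by $u-q$ costs at most $\gamma\varepsilon\Omega/(12K)$ in unconditional expectation.

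By (7) and the first fact above, the conditional regret of a regular episode is $-\kappa\,\mathbb E_t\langle u-q,g\rangle+O(\varepsilon^2)$. Every other episode has conditional regret at least $\min_jq(j)/2$, which exceeds $\kappa\gamma\varepsilon\Omega/(6K)$ for large $T$. The total expected regret against $u$ is thus at least

$$T\Big(\frac{\kappa\gamma\varepsilon\Omega}{12K}-o(\varepsilon)\Big)\ge\frac{c\,\Omega\sqrt T}{\lambda^{3/2}K^{5/2}}-o(\sqrt T).$$

Some fixed value of $\xi$ achieves at least this average, and it determines an environment and a fixed comparator. Finally, $K\le C\lambda$. □

## 5 Conclusions and future work

**Comparison with previous results** The gain over both earlier bounds can be polynomial. Let each of the layers $1,\dots,L-1$ contain $n=L^2$ ordinary states and one trap. From $x_0$ or an ordinary state, the action *go* leads to a uniformly random ordinary state, and *quit* leads to the trap. Traps lead to traps, and the last layer leads to $x_L$. Always playing *go* shows that $\Phi\ge L(L-1)$. The bounds obtained from [18] and [2] are thus of order at least $L^2\sqrt T$.

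Now let $v$ be admissible at $q$, and fix a layer $k\ge1$. By (1), each $v_j$ with $j\in\mathcal J_k$ has the same total $z_j$ at every ordinary state of that layer. By (2), $\sum_{j\in\mathcal J_k}z_j^2\le n^{-2}$. For $j=(x,\textit{go})$ we have $v_j(j)\le|z_j|+q(x,\textit{quit})$, and Hölder's inequality bounds the sum of $\sqrt{|z_j|}$ over these $n$ pairs by $n^{1/4}$. The ordinary *quit* pairs have total mass at most one over all layers. Hence

$$\Upsilon\le Ln^{1/4}+2\sqrt{Ln}+\sqrt2L\le4L^{3/2}\qquad(L\ge2).$$

Up to logarithms, Theorem 1 improves the leading term by $\sqrt L$. Corollary 1 shows that, against adaptive environments, this is the largest possible improvement over $\Phi\sqrt T$ in any MDP.

**Lower bounds** Theorem 2 supplies a problem-dependent lower bound of the kind requested in [18]. It determines the minimax regret, up to logarithms, of every deterministic MDP. These are the layered online shortest path problems.

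It also identifies the MDPs in which the rate $\sqrt{LNT}$ can be improved. If some learner guarantees regret $\sqrt{LNT}/\varrho$ for large $T$, then Corollary 1 gives $\Upsilon\le C\lambda^2\sqrt{LN/\varrho}$. So W-REPS gains at least $\sqrt\varrho$, up to logarithms.

For general transitions, a factor of $L^{1/4}$ remains between our bounds. The next result, proved in the supplementary material, shows that no efficiently computable replacement for $\Upsilon$ can reduce it to logarithms.

**Theorem 3.** *Unless P = NP, no polynomial-time algorithm returns a number between $\mathfrak R^*(M)$ and $L^{1/13}\,\mathfrak R^*(M)$ for every MDP with two actions and rational transition probabilities.*

**Open problems** We do not know the best exponent between $1/13$ and $1/4$. Our lower bounds are asymptotic in $T$, and their environment reacts to earlier episodes. They do not establish optimality against oblivious environments, for which a problem-dependent characterization remains open.

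## References

[1] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[2] J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.

[3] A. Cohen, T. Hazan and T. Koren. Tight bounds for bandit combinatorial optimization. COLT, 2017.

[4] O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.

[5] K. Eldowa, N. Cesa-Bianchi, A. M. Metelli and M. Restelli. Information capacity regret bounds for bandits with mediator feedback. *JMLR*, 2024.

[6] E. Even-Dar, S. M. Kakade and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

[7] R. Impagliazzo, C. Moore and A. Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 2014.

[8] C. Jin, T. Jin, H. Luo, S. Sra and T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML, 2020.

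[9] T. Jin, L. Huang and H. Luo. The best of both worlds: stochastic and adversarial episodic MDPs with unknown transition. NeurIPS, 2021.

[10] T. Jin and H. Luo. Simultaneously learning stochastic and adversarial episodic MDPs with known transition. NeurIPS, 2020.

[11] M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.

[12] M. Li, T. Tsuchiya and K. Yamanishi. Data- and variance-dependent regret bounds for online tabular MDPs. arXiv:2602.01903, 2026.

[13] S. Mannor and O. Shamir. From bandits to experts: on the value of side-observations. NIPS, 2011.

[14] G. Neu, A. György and Cs. Szepesvári. The online loop-free stochastic shortest-path problem. COLT, 2010.

[15] A. Y. Ng, D. Harada and S. Russell. Policy invariance under reward transformations: theory and application to reward shaping. ICML, 1999.

[16] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

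[17] M. Zhang. B²OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

[18] A. Zimin and G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. NIPS, 2013.

[19] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 2007.

## Supplementary Material

*Proof of Lemma 2.*

**Choosing the scale.** For a map $f$ on layer $m$ and a plan $\nu$, define its *continuation* to layers $l\ge m$ by $f^\nu(j)=\mathbb E_\nu[f(\mathbf j_m)\mid\mathbf j_l=j]$. Then $qf^\nu$ satisfies (1) at all states beyond layer $m$. For $m+s<L$, define the *persistence*

$$\mathrm{per}_{m,s}(f)=\min_\nu\|f^\nu\|_{m+s}=\max_{\text{tests }\vartheta}\ \min_\nu\ \mathbb E_\nu\langle f(\mathbf j_m),\vartheta(\mathbf j_{m+s})\rangle .\tag{10}$$

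The equality is the minimax theorem. Since conditional expectations of tests are tests, persistence is 1-Lipschitz with respect to $\|\cdot\|_m$.

Let $a_s(m)$ be the maximum of $\mathrm{per}_{m,s}$ over restrictions to layer $m$ of fields bounded by one. Set $a_s(m)=0$ unless $0\le m<L-s$. Then $A_s=\sum_ma_s(m)$ satisfies $A_0=\Omega$ and $A_{2^K-1}=0$. So some $s=2^h-1$ with $0\le h<K$ has $A_s-A_{2s+1}\ge\Omega/K$.

Put $\delta_m=a_s(m)-a_{2s+1}(m-2s-1)$ for $0\le m<L$. These numbers sum to at least $\Omega/K$. Let $\mathcal B$ consist of the indices with $\delta_m>0$ in the best residue class modulo $3s+1$. Property 1 follows. Moreover, $m+s<L$ for $m\in\mathcal B$, and the blocks $\{\max(0,m-2s),\dots,m+s\}$ are disjoint.

**Localizing.** Fix $m\in\mathcal B$ and a field $r$ attaining $a_s(m)$. Let $m'=m-2s-1$. If $m'<0$, put $f^m=r$. Otherwise, let $f$ be the restriction of $r$ to layer $m'$, and let $\nu$ attain the minimum defining $\mathrm{per}_{m',2s+1}(f)$. Put $f^m=r-f^\nu$ from layer $m'$ on, and $f^m=0$ earlier.

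In both cases, $f^m$ is a field bounded by two that vanishes before its block. Also, $\|f^m-r\|_m\le a_{2s+1}(m')$, so $\mathrm{per}_{m,s}(f^m)\ge\delta_m$. By (10), there is a test $\vartheta^m$ with

$$\mathbb E_\nu\langle f^m(\mathbf j_m),\vartheta^m(\mathbf j_{m+s})\rangle\ge\delta_m\qquad\text{for every plan }\nu.\tag{11}$$

**Combining the blocks.** Let $z_m\in\mathbb R^N$ be independent standard Gaussians. Choose $\tau=C\sqrt\lambda$ so that each symmetric event $E_m=\{\max_j|\langle f^m(j),z_m\rangle|\le\tau\}$ has probability at least $11/12$. Cauchy–Schwarz and the Gaussian fourth moment give

$$Q_m=\mathbb E\big[z_mz_m^\top\mathbb I\{E_m\}\big]\succeq\big(1-\sqrt{3/12}\big)I=I/2 .$$

The random occupancy measure $u^m=q\,\big(1+\tau^{-1}\langle f^m,z_m\rangle\mathbb I\{E_m\}\big)$ has mean $q$ and agrees with $q$ before block $m$.

Let $U$ be the occupancy measure of the policy that follows $\pi^{u^m}$ from the start of block $m$ through layer $m$, for each $m\in\mathcal B$, and follows $\pi^q$ elsewhere. We claim that $\mathbb EU=q$, and that $\mathbb E[U\mid z_m]=u^m$ from the start of block $m$ through layer $m$. This follows by induction over the blocks. The state distribution entering a block is independent of $z_m$, its mean is the entering distribution of $u^m$, and the occupancy inside the block is linear in it.

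Define

$$r^m(j)=\tau\,Q_m^{-1}\,\mathbb E[z_mU(j)]/q(j).$$

This is a field, because $\mathbb Ez_m=0$. It equals $f^m$ on layer $m$. On the rest of the window, it equals the continuation of $f^m$ from layer $m$ under $\pi^q$. The field consisting of $f^m$ up to layer $m$ and this continuation afterwards is bounded by two, so $\|r^m\|_k\le2\omega_k$ on the window. Applying (11) to the splice of the law of $\pi^q$ with an arbitrary plan at layer $k$ gives the rest of property 2.

For property 3, we use a Gaussian form of Chang's inequality (compare [7]). Let $z$ concatenate the $z_m$, and put $\zeta=\mathbb E[zU(j)]/q(j)$. The density $U(j)/q(j)$ has mean one and is at most $N^2$. By Jensen's inequality,

$$e^{|\zeta|^2}\le\mathbb E\Big[\frac{U(j)}{q(j)}\,e^{\langle\zeta,z\rangle}\Big]\le N^2e^{|\zeta|^2/2}.$$

Hence $\sum_m|r^m(j)|^2\le4\tau^2|\zeta|^2\le16\tau^2\log N\le C\lambda^2$. □

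*Proof of Theorem 3.* Zuckerman [19] proved that, for every $\epsilon>0$, approximating the independence number $\iota$ of an $n$-vertex graph within a factor of $n^{1-\epsilon}$ is NP-hard. We may assume $\iota\ge2$. By adding vertices adjacent to all others, we may also assume that $n$ is a power of four. The construction imitates bandits with side observations [13].

**The MDP.** There are $n^2$ consecutive stages. Each begins with a deterministic binary tree of depth $\log_2n$, whose final $n$ pairs represent the vertices. It continues with parallel chains $0,1,\dots,n$, each of length $n$. Vertex $a$ leads to chain $b\ge1$ with probability

$$P_{ab}=\begin{cases}1/(2\sqrt n)&\text{if }b=a,\\1/(2n)&\text{if }b\text{ is adjacent to }a,\\0&\text{otherwise,}\end{cases}$$

and to chain $0$ with the remaining probability. In a chain, *go* advances toward the next stage, while *quit* enters a trap that lasts for the rest of the episode. Thus $n^3\le L\le2n^3$, $N\le CnL$ and $\Phi\le CL\sqrt n$. We show that

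$$c\lambda^{-4}Ln^{-1/4}\sqrt\iota\ \le\ \mathfrak R^*(M)\ \le\ C\lambda L\iota .\tag{12}$$

**Lower bound.** Let $q'$ choose uniformly from a maximum independent set in each stage and never quit. Put $q=(1-1/N)q'+\bar q/N$. For a *go* pair $j$ in a chain $b$ of that set, let $q^b$ differ from $q'$ only by choosing $b$ in the stage of $j$. Set $v_j=(q^b-q')/(2\sqrt2\,\iota)$, and set all other directions to zero.

This family is admissible at $q$ by $(\ast)$. For each of the $n^3\iota$ pairs concerned, $q'(j)=1/(2\iota\sqrt n)\ge1/N$. Therefore $q(j)\le2q'(j)$, while $v_j(j)\ge cq'(j)$. Theorem 2 gives the left side of (12).

**Upper bound.** Apply Lemma 1 with $p\equiv1$ and $\beta=\sqrt{T/n}$. Let $\alpha_i/\sqrt T$ be $n$ on vertex pairs, $L$ on *quit* pairs, $1$ on trap pairs, and $0$ elsewhere. Then $\max_q\langle q,\alpha\rangle\le3L\sqrt T$.

Fix a positive $q$. Within a stage, let $z_b=\sum_aq(a)P_{ab}$ be the probability of entering chain $b$. Let $\mathcal H$ contain:

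- the trap pairs with $q(j)\ge N^{-2}$, with proxy $e_j$;
- the *go* pairs of chain $b$ with $q(j)\ge\max\{z_b/2,N^{-2}\}$, with proxy $\sum_aP_{ab}e_a-\sum_ie_i$. The last sum runs over the chain's *quit* pairs up to and including the state of $j$.

The condition $|\tilde\ell(i)|\le\alpha_i$ holds for all large $T$.

We first bound $\sum_{j\notin\mathcal H}\sqrt{q(j)}$. The trees contribute at most $Cn^{5/2}$. The *quit* pairs have total mass at most one, and contribute at most $Cn^2$. A *go* pair with $q(j)<z_b/2$ has less mass than the *quit* pairs of its chain together, so such pairs contribute at most $n\sqrt{n^2(n+1)}$. The remaining pairs contribute at most one. The total is at most $CL/\sqrt n$, so both terms involving $\beta$ in Lemma 1 are at most $CL\sqrt T$.

Next, the estimates at the pairs of $\mathcal H$ in chain $b$ sum to at most $2n/z_b$ when that chain is entered, and to zero otherwise. Thus $\mathbb E[\tilde\ell(i)^2]\le4n^2/z_b$ on its *quit* pairs, and $\mathbb E[\tilde\ell(a)^2]\le4n^2\sum_bP_{ab}^2/z_b$ on vertex pairs. It follows that

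$$\sqrt T\sum_{i:\alpha_i>0}\frac{q(i)\,\mathbb E[\tilde\ell(i)^2]}{\alpha_i}\le2L+\frac{4n^4(n+1)}L+4n\sum_{\text{stages}}\chi,\qquad\chi=\sum_b\frac{\sum_aq(a)P_{ab}^2}{z_b}.$$

Chain $0$ and the terms with $a\ne b$ contribute at most $3/2$ to $\chi$. The terms with $a=b$ contribute at most

$$\frac12\sum_{b\ge1}\frac{q(b)}{q(b)+\sum_{a\text{ adjacent to }b}q(a)}\le\frac\iota2 .$$

The last inequality is standard (see [13]). Give the vertices independent exponential clocks with rates $q(b)$. Those that ring before all their neighbors form an independent set, and the sum is its expected size. Lemma 1 now gives the right side of (12).

**Conclusion.** Divide the output of the supposed algorithm by $C\lambda L^{14/13}$. By (12), the result lies between $c\lambda^{-5}n^{-3/4-3/13}\,\iota$ and $\iota$. Since $3/4+3/13<1$, the theorem of [19] implies P = NP. □
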